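\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}

\title{Causal Inference beyond Overlap:\\ How Many Shocks Identify the Steerability of Consumption?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auditor who wants to know how a platform steers consumption often has only the logs of a deterministic algorithm. Cheng, Hardt and Mendler-D\"unner showed that two consumption shocks identify this effect when the platform is \emph{responsive}. That condition creates full overlap, and it can hold only if the dimension $p$ of the action is at most the dimension $d$ of consumption. We determine the number of shocks needed in all dimensions. For a generic platform, $\max\{2,\lfloor p/d\rfloor+1\}$ shocks identify the effect on the support of the action, whatever the consumer dynamics, and fewer shocks fail on an open set of platforms. The proof rests on an explicit rank condition that can hold when treatment and confounder have a singular joint law. We also give an exact criterion for analytic platforms under arbitrarily small shocks, show that a longer rollout generically makes up for a single shock precisely when $d>p$, and give an estimator that can match the rate of a randomized experiment without overlap.
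\end{abstract}

\section{Introduction}

How much natural variation in user behavior is needed to audit an algorithm that never randomizes? Can an audit succeed when the platform has more levers than the auditor has measurements of consumption? Must every kind of user be seen under every action? These questions concern the \emph{steerability of consumption}, the causal effect of a platform's action on what its users do next.

\citet{CHM23} introduced this problem and modeled the platform as a controller with memory. Their main theorem states that two consecutive shocks to consumption identify steerability if the platform is responsive, and that one shock need not. Responsiveness asks that yesterday's consumption alone can drive today's action to any value, through a map without critical points. Every action then occurs together with every state, and covariate adjustment applies. This excludes platforms whose actions saturate, platforms whose memory is low dimensional, and all platforms with more action coordinates than consumption coordinates.

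We show that much less is needed. In their model the effects of state and action add up. Two users in the same state therefore reveal a difference between action effects, and two users who receive the same action reveal a difference between state effects. Such comparisons can be chained. When the platform is nonlinear, the chains can reach directions that no single comparison reaches. Counting dimensions, overlap requires the shocks \emph{before the last one} to have total dimension at least $p$. We find that, given at least two shocks, identifiability generically requires only that \emph{all} the shocks have total dimension greater than $p$.

\paragraph{Contributions.}
Theorem~\ref{thm:main} replaces responsiveness by a weaker rank condition, shows that this condition is generic with $\max\{2,\lfloor p/d\rfloor+1\}$ shocks, and shows that no smaller number works generically. In particular, two shocks suffice up to $p=2d-1$. Theorem~\ref{thm:exact} gives a necessary and sufficient condition for an analytic platform to be identifiable under all local shocks, however small. Theorem~\ref{thm:rollout} treats longer rollouts in the nonlinear model, which \citet{CHM23} left open. Theorem~\ref{thm:rate} gives finite-sample rates under the same weak rank condition.

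\subsection{Background}

The influence of predictions on the people they describe is the subject of performative prediction \citep{PZMH20} and performative power \citep{HJM22}. \citet{MDW22} identify the effect of a prediction from randomization, overparameterization or discreteness. The closest work is \citet{CHM23}, whose model we adopt. It was published as \citet{CHM24}, again with shocks and responsive actions as the identifying assumptions. Our references to their theorems and sections follow the 2023 version.

The reduction we start from is known in econometrics. An additive regression is identified if no nonconstant function of one regressor equals a function of the other \citep{NPV99}, a property also called measurable separability \citep{FHMV08}. If past consumption is read as an instrument, the rank condition of \citet{NPV99} asks it to move the action in all $p$ directions. \citet{Tor15}, \citet{DF15} and \citet{Gun18} chain comparisons to exploit instruments with small support, in models where the first-stage disturbance has the dimension of the treatment. We borrow the idea of chaining. In our setting, however, both the instrument and the confounder may have smaller dimension than the treatment. \citet{ZCG24} handle positivity violations under additive confounding for a scalar treatment that has a joint density with the confounders. The classical rates for additive regression also assume a joint density \citep{Sto85}.

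Our tools come from geometric control and transversality theory \citep{Chow39,GG73}. The test-function argument for Theorem~\ref{thm:main} is a standard device of nonsmooth analysis \citep{CLSW98}. The composition of flows behind Theorem~\ref{thm:rate} is modeled on the theory of Radon transforms with curvature \citep{CNSW99}.

\section{Model}\label{sec:model}

Consumption $x_t\in\R^d$ and the platform action $u_t\in\R^p$ start from $(x_0,u_0)\sim P_0$ and evolve by
\begin{equation}\label{eq:model}
x_t=f(x_{t-1})+g(u_{t-1})+\xi_t,\qquad u_t=h(x_t)+r(u_{t-1}).
\end{equation}
We call $(h,r)$ the \emph{platform}. We say that the start is \emph{fixed} if $P_0$ is a point mass.

\begin{assumption}[Continuity and independence]\label{ass}
The maps $f,g,h,r$ are continuous, and $(x_0,u_0),\xi_1,\xi_2,\dots$ are mutually independent.
\end{assumption}

Assumption~\ref{ass} is in force throughout. Continuity is what gives meaning to a claim about an individual action, since otherwise $g$ could be altered on a null set. The steerability of consumption is
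\[
\cS(u,u')=\E[x_T\mid \mathrm{do}(u_{T-1}=u')]-\E[x_T\mid \mathrm{do}(u_{T-1}=u)]=g(u')-g(u).
\]
We take the last expression as the definition, so no moments are needed. The auditor observes the law of the rollout $R_K=(\{x_{T-t},u_{T-t}\}_{t=1}^K,x_T)$. The value $\cS(u,u')$ is \emph{identifiable} if it is the same in every system that satisfies Assumption~\ref{ass} and produces this law. Thus the auditor need not know the platform, the noise laws or $P_0$.

We write $\cU$ for the support of $u_{T-1}$ and aim to identify $\cS$ on $\cU\times\cU$. Some restriction of this kind is unavoidable, because $g$ can be changed freely near an action that the platform never takes.

\paragraph{Conventions.}
Smooth means $C^\infty$. We write $J_h$ for the Jacobian of $h$ and $x^{(i)}$ for a coordinate of $x$. A point is \emph{critical} for a map if the Jacobian there is not surjective. A set is \emph{thin} if it lies in a countable union of smooth submanifolds of positive codimension. Spaces of smooth maps carry the Whitney $C^\infty$ topology. A property is \emph{generic} if it holds on a countable intersection of dense open sets; such an intersection is dense.

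\subsection{Running example}\label{sec:example}

A streaming service measures viewing in two genres, so $d=2$. It sets the exposure of each genre and of crossover content, so $p=3$. With $0<\alpha<1$, let
\[
h(x)=\big(x^{(1)},\,x^{(2)},\,\pi(x)\big),\qquad \pi(x)=x^{(1)}x^{(2)},\qquad r(u)=\alpha u .
\]
If $u_0=0$, then $u_2=h(x_2)+\alpha h(x_1)$. Given the confounder $x_2$, the action is confined to a surface in $\R^3$, so overlap fails in every stratum. Nevertheless every action occurs for some $x_1\ne x_2$, because
\[
(1+\alpha)\big(\pi(x_2)+\alpha\pi(x_1)\big)=\pi(x_2+\alpha x_1)+\alpha\,\pi(x_2-x_1).
\]
We will see that two shocks identify $\cS(u,u')$ for all $u,u'\in\R^3$, for arbitrary continuous $f$ and $g$.

\section{Identifiability from consumption shocks without overlap}\label{sec:ident}

We first replace the adjustment formula by a criterion that uses additivity. Call a pair of continuous functions $a:\R^d\to\R$ and $b:\R^p\to\R$ \emph{invisible at time $t$} if $a(x_t)-b(u_t)$ is almost surely constant. By continuity, $a(x)-b(u)$ is then constant on the support of $(x_t,u_t)$. The next statement is a dynamic form of the criterion of \citet{NPV99} and is proved in Appendix~\ref{app:prop}.

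\begin{proposition}[Invisible pairs]\label{prop}
Fix $u,u'\in\R^p$.
\begin{enumerate}
\item If every pair that is invisible at times $T-K,\dots,T-1$ has $b(u)=b(u')$, then $\cS(u,u')$ is identifiable from $R_K$.
\item If some pair that is invisible at times $0,\dots,T-1$ has $b(u)\neq b(u')$, then $\cS(u,u')$ is unidentifiable, even from the whole trajectory up to $x_T$.
\end{enumerate}
\end{proposition}

In the rest of this section the auditor sees a single transition, that is, $K=1$.

\subsection{Key assumptions}

\begin{definition}[Consumption shock; \citealp{CHM23}]
The noise $\xi_t$ is a \emph{shock} if it has an everywhere positive density.
\end{definition}

We consider $M$ consecutive shocks just before time $T$. Earlier history can be absorbed into $P_0$, so we place the shocks at times $1,\dots,M$ and set $T=M+1$.

For $c\in\R^p$ and a history $w=(x_1,\dots,x_{M-1})$, put $v_0=c$ and $v_t=r(h(x_t)+v_{t-1})$. The platform's memory of $w$ is $q_c(w)=v_{M-1}$. With $c=r(u_0)$ we have
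\[
u_M=\Phi_c(w,x_M),\qquad\text{where}\quad \Phi_c(w,x)=q_c(w)+h(x).
\]
Neither $q_c$ nor $\Phi_c$ depends on $f$ or $g$.

\begin{definition}[Weakly responsive platform]\label{def:weak}
A $C^1$ platform is \emph{weakly responsive over $M$ steps} if there is a connected, dense, open set $\Omega\subseteq\R^d$ with the following property. For all $c\in\R^p$, $x\in\Omega$ and $\lambda\in\R^d\setminus\{0\}$, some history $w$ satisfies
\begin{equation}\label{eq:rank}
\rank\begin{pmatrix}J_{q_c}(w)&J_h(x)\\0&\lambda^\top\end{pmatrix}=p+1 .
\end{equation}
\end{definition}

Condition \eqref{eq:rank} is equivalent to $\im J_{q_c}(w)+J_h(x)\lambda^\perp=\R^p$. Overlap asks the action to move freely while \emph{all} of current consumption is held fixed. Here only \emph{one} linear feature of current consumption is held fixed, and the history may be chosen to suit that feature. Three cases show the scope of the definition.

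\begin{itemize}
\item A platform is responsive in the sense of \citet{CHM23} if, for $M=2$, each $q_c$ is a $C^1$ surjection whose Jacobian has full rank everywhere. By Sard's theorem this forces $d\ge p$, so $J_{q_c}$ is surjective. Responsive $C^1$ platforms are therefore weakly responsive over two steps, and they have $\cU=\R^p$.
\item If $h$ has no critical points, then $J_h(x)\lambda^\perp$ is a hyperplane or all of $\R^p$, and every hyperplane occurs. Weak responsiveness then says just that no $q_c$ has its range in an affine hyperplane. A bounded curve can be enough.
\item In the running example, let $v$ span $\lambda^\perp$. Then \eqref{eq:rank} reads $(x^{(2)}-w^{(2)})v^{(1)}+(x^{(1)}-w^{(1)})v^{(2)}\neq0$, which holds for some $w$. That platform is weakly responsive over two steps, with $\Omega=\R^2$.
\end{itemize}

\subsection{General identifiability result}

Our main result is proved in Appendix~\ref{app:main}. Let
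\[
M^*=\max\{2,\ \lfloor p/d\rfloor+1\}.
\]

\begin{theorem}\label{thm:main}
Let the system \eqref{eq:model} have shocks at times $1,\dots,M$, let $T=M+1$, and let the auditor observe $R_1$.
\begin{enumerate}
\item If the platform is weakly responsive over $M$ steps, then for all $f,g,P_0$, the steerability $\cS(u,u')$ is identifiable for all $u,u'\in\cU$.
\item Suppose $M\ge M^*$, and let $r$ be any smooth map with a thin critical set. Then for generic $h$, the platform $(h,r)$ is weakly responsive over $M$ steps.
\item Suppose $1\le M<M^*$ and $x_0=u_0=0$. There is a nonempty open set of smooth platforms, in which $r$ has no critical points, such that for all $f,g$, the steerability $\cS(u,u')$ is unidentifiable for almost every pair $u,u'$ drawn independently from the law of $u_M$.
\end{enumerate}
\end{theorem}

The hypothesis on $r$ in part 2 holds for $r(u)=\alpha u$ with $\alpha\neq0$, for every analytic $r$ with $\det J_r\not\equiv0$, and for generic $r$; see Appendix~\ref{app:aux}. So $M^*$ is exactly the number of shocks at which identifiability becomes generic. Part 3 does not say that every platform fails below $M^*$.

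Part 1 contains the positive half of Theorem~1 of \citet{CHM23}.\footnote{They assume differentiability of $q_c$ rather than of $h$ and $r$. When $q_c$ is surjective our proof needs no differentiability, since \eqref{eq:ab} below makes $b$ constant at once.} It also applies where no argument through overlap can. From a fixed start, $(x_M,u_M)$ is a $C^1$ function of $Md$ variables, so its law on $\R^{d+p}$ is singular unless $(M-1)d\ge p$. Theorem~\ref{thm:main} covers the whole further range $(M-1)d<p<Md$ for each $M\ge2$. This gain relies on the additive form of the consumption equation in \eqref{eq:model}.

\paragraph{Linear platforms.}
Let $h(x)=Cx$, $r(u)=Du$ and $x_0=u_0=0$. If $[DC,\dots,D^{M-1}C]$ has full row rank, then $J_{q_c}$ is surjective, and part 1 identifies $\cS$ on $\R^p\times\R^p$. Otherwise let $\eta\ne0$ be orthogonal to the columns of this matrix. Then $\eta^\top u_t=\eta^\top Cx_t$ for $t\le M$, so $\cS(u,u')$ is unidentifiable whenever $\eta^\top u\ne\eta^\top u'$, by Proposition~\ref{prop}. The invisible pair is linear, so the failure persists within linear models. Hence $M$ shocks with one observed transition lead to the same rank condition as one shock with $M$ observed transitions in Theorem~2 of \citet{CHM23}. They conjectured this equivalence in their Section~6.2.

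\subsection{An exact criterion for small shocks}

Real shocks need not have unbounded support. Call $\xi_t$ a \emph{local shock} if its support is the closure of a nonempty connected open set, such as a small ball. Consider a real analytic platform with a fixed start, and put $c=r(u_0)$. On the space $\R^{Md}$ of paths $(w,x)$, take the analytic vector fields along which $x$ is constant and those along which $\Phi_c$ is constant. Let $\cL$ be the Lie algebra they generate.

\begin{theorem}\label{thm:exact}
Let the platform be analytic and the start fixed. Let $T=M+1$ and let the auditor observe $R_1$.
\begin{enumerate}
\item If $\cL$ spans $\R^{Md}$ at some point, then for all $f,g$ and all local shocks $\xi_1,\dots,\xi_M$, the steerability $\cS(u,u')$ is identifiable for all $u,u'\in\cU$.
\item Otherwise, for all $f,g$ there are local shocks $\xi_1,\dots,\xi_M$ under which $\cS(u,u')$ is unidentifiable for some $u,u'\in\cU$.
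\end{enumerate}
Every analytic platform that is weakly responsive over $M$ steps falls under the first case.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The dimension threshold appears here too. If $Md\le p$ and $J_{\Phi_c}$ is injective at even one point, then only the zero analytic field preserves $\Phi_c$, and the second case holds.

\section{Exploiting longer rollouts in the nonlinear model}

Suppose now that the shocks stop and the auditor keeps watching. For a responsive linear platform, \citet[Theorem~2]{CHM23} show that one shock and two transitions identify steerability \emph{among linear systems}. That conclusion does not carry over as it stands. Take $d=p$, $x_0=u_0=0$, a shock at time $1$ and no later noise, and let
\[
f=0,\qquad g(u)=-u/4,\qquad h(x)=x,\qquad r(u)=u/2 .
\]
The platform is responsive. Yet $u_1=x_1$ and $u_t=-x_t$ for $t\geq 2$, so the pair $a=b=|\cdot|^2$ is invisible at all times. No rollout identifies $\cS(u,u')$ when $|u|\neq|u'|$.

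The next theorem shows that one extra dimension of consumption generically removes such obstructions, and that without it failure can be stable under perturbation. The proof is in Appendix~\ref{app:rollout}.

\begin{theorem}\label{thm:rollout}
Let $x_0=u_0=0$, let there be shocks at times $1,\dots,M$, and let $\xi_t=0$ for $t>M$. Let the auditor observe $R_K$, where $K=T-1\ge M$.
\begin{enumerate}
\item[a)] Let $M=1$, $K=2$ and $d>p$. Let $g,h,r$ be smooth, and suppose that $q(x)=r(h(x)+r(0))$ has a thin critical set. Then for generic $f$, the steerability $\cS(u,u')$ is identifiable for all $u,u'\in\cU$.
\item[b)] Let $Md\le p$. For every $K$ there is a nonempty open set of smooth $(f,g,h,r)$ with the following property. For each $1\le t\le K$, the steerability $\cS(u,u')$ is unidentifiable for almost every pair $u,u'$ drawn independently from the law of $u_t$.
\end{enumerate}
\end{theorem}

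The hypothesis on $q$ holds for every smooth responsive platform. It also holds whenever $h$ and $r$ have thin critical sets, as generic maps do. Together, Theorems~\ref{thm:main} and~\ref{thm:rollout} show that some rollout makes identifiability generic if and only if $Md>p$. When $Md>p$, one observed transition is enough if $M\ge2$, and two are needed and enough if $M=1$.

\section{Estimation from finite samples}

Chaining comparisons on a singular support might be expected to amplify noise. We show that it affects only the constant in the risk.

Fix the start, write $\Phi=\Phi_{r(u_0)}$, and let the platform be weakly responsive over $M$ steps. The set of \emph{regular actions} is
\[
\cU^\circ=\{\Phi(w,x):x\in\Omega,\ J_\Phi(w,x)\text{ is surjective}\}.
\]
It is a nonempty open subset of $\cU$. It is all of $\R^p$ for responsive platforms and for the running example. Fix a compact $Q\subset\cU^\circ$ with nonempty interior, exponents $s_f,s_g>0$, and a positive nondecreasing function $\Lambda$. Let $\mathcal F$ consist of the pairs $(f,g)$ whose H\"older norms, of orders $s_f$ and $s_g$ respectively, are at most $\Lambda(\rho)$ on the ball of radius $\rho$ for every $\rho\ge1$.

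The auditor has $n$ independent copies of $R_1$. Choose a radius $\rho$, and put $\delta_f=n^{-s_f/(2s_f+d)}$ and $\delta_g=n^{-s_g/(2s_g+p)}$. Let $\cN\subset\mathcal F$ be the product of a minimal $\delta_f$-net for $f$ and a minimal $\delta_g$-net for $g$, in the supremum norm on balls of radius $\rho$. Let $(\hat f,\hat g)$ minimize over $\cN$ the sum of $|x_T-\hat f(x_M)-\hat g(u_M)|^2$ across the samples with $|(x_M,u_M)|\le\rho$. Our estimator is $\hat\cS(u,u')=\hat g(u')-\hat g(u)$.

\begin{theorem}\label{thm:rate}
In this setting let $T=M+1$ and $\xi_1,\dots,\xi_T\sim N(0,\sigma^2I)$ with $\sigma>0$. For every sufficiently large $\rho$ there is a constant $C$, independent of $n$, such that
\[
\sup_{(f,g)\in\mathcal F}\ \E\iint_{Q\times Q}|\hat\cS-\cS|^2\,du\,du'\ \le\ C\Big(n^{-\frac{2s_f}{2s_f+d}}+n^{-\frac{2s_g}{2s_g+p}}\Big).
\]
For large $n$, every estimator has worst-case risk at least a positive constant times $n^{-2s_g/(2s_g+p)}$. The lower bound holds even if the auditor sees whole trajectories and assigns the actions by a randomized rule.
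\end{theorem}

The proof is in Appendix~\ref{app:rate}. The bounds match when $s_f/d\ge s_g/p$, for instance when $s_f=s_g$ and $d\le p$. In that case the logs of a deterministic platform give the optimal rate of a randomized experiment, although overlap may fail in every stratum.

\appendix
\section{Proofs}

\subsection{Auxiliary results}\label{app:aux}

We use two classical theorems.

\emph{Thom's transversality theorem} \citep[Theorem~II.4.9]{GG73}. Given a submanifold $W$ of the space of $k$-jets, the $k$-jet of a generic smooth map is transverse to $W$. The preimage of $W$ is then empty or a submanifold of the same codimension. Consequently, the preimage of a thin subset of the jet space is generically thin. The $m\times n$ matrices of rank $k$ form a submanifold of codimension $(m-k)(n-k)$. Hence a generic map $\R^n\to\R^m$ with $n\ge m$ has a thin critical set.

\emph{The Chow--Rashevskii theorem} \citep{Chow39}. Suppose that a family of smooth vector fields and their iterated brackets span the tangent space at every point of a connected open set. Then any two points of that set are joined within it by finitely many arcs of integral curves of the family.

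We also use two elementary observations. First, the zeros of finite order of a smooth function $\Gamma$ form a thin set, since each lies on one of the hypersurfaces $\{\partial^\alpha\Gamma=0,\ \nabla\partial^\alpha\Gamma\ne0\}$. In particular, a nonzero analytic function on $\R^n$ has a thin zero set.

Second, let $Y:\R^n\to\R^k$ be smooth. Each set $I$ of $k+1$ variables defines a vector field through the derivation $\psi\mapsto\det\big(\partial(Y,\psi)/\partial z_I\big)$. We call these the \emph{Cramer fields} of $Y$. Their coefficients are polynomials in $J_Y$, and they annihilate $Y$. By Cramer's rule they span $\ker J_Y$ wherever $J_Y$ has rank $k$.

\begin{lemma}\label{lem:chow}
Let $\beta$ be a continuous real function on a connected open set $O\subseteq\R^n$ that is constant along the integral curves in $O$ of a family of smooth vector fields. If these fields and their iterated brackets span $\R^n$ outside a thin set $Z$, then $\beta$ is constant.
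\end{lemma}

\begin{proof}
Spanning is an open condition. By the Chow--Rashevskii theorem, $\beta$ is therefore constant near each point of $O\setminus Z$, so it takes countably many values on $O\setminus Z$. Fix a direction, and apply Sard's theorem to the projection along it of each submanifold in a countable cover of $Z$. It follows that almost every line in this direction meets $Z$ in a countable set. On a segment of such a line inside $O$, the continuous function $\beta$ takes countably many values and is thus constant. By continuity, $\beta$ is constant on every segment in $O$ with this direction. The direction was arbitrary and $O$ is connected.
\end{proof}

\begin{lemma}\label{lem:push}
Let $\Psi$ be a $C^1$ map between open subsets of Euclidean spaces, with $J_\Psi(z)$ surjective. For every sufficiently small neighborhood $N$ of $z$, the image under $\Psi$ of Lebesgue measure on $N$ has bounded support and a bounded density. This density is bounded away from zero near $\Psi(z)$.
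\end{lemma}

\begin{proof}
By the inverse function theorem, $\Psi$ is a coordinate projection after a $C^1$ change of variables near $z$ whose Jacobian determinant is bounded above and away from zero. In the new variables $N$ contains a box around $z$ and lies in a bounded box. Apply Fubini's theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

Let a second system with maps $\hat f,\hat g$ produce the same law of $R_K$, and let $T-K\le t\le T-1$. Under the common law, each of the residuals
\[
x_{t+1}-f(x_t)-g(u_t)\qquad\text{and}\qquad x_{t+1}-\hat f(x_t)-\hat g(u_t)
\]
is independent of $(x_t,u_t)$. Condition on $(x_t,u_t)$. Almost surely, the law of the first residual is the law of the second translated by $(\hat f-f)(x_t)-(g-\hat g)(u_t)$. Different translates of a probability measure are different, so this vector is almost surely constant. Each coordinate of $(\hat f-f,\,g-\hat g)$ is therefore invisible at time $t$. This proves the first claim.

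For the second, suppose $a(x_t)-b(u_t)=\kappa_t$ almost surely for $0\le t<T$. Keep $h,r,P_0$, and set
\[
\hat f=f+a\,e_1,\qquad \hat g=g-b\,e_1,\qquad \hat\xi_{t+1}=\xi_{t+1}-\kappa_te_1,
\]
where $e_1$ is the first basis vector. By induction the two systems almost surely have the same trajectory up to $x_T$. Their steerabilities differ by $(b(u')-b(u))e_1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Part 1: Identifiability}

Let $(a,b)$ be invisible at time $M$, and absorb the constant into $a$. The map $(x_0,u_0,\xi_1,\dots,\xi_M)\mapsto(x_0,u_0,x_1,\dots,x_M)$ is a homeomorphism, so the latter vector has support $\supp P_0\times\R^{Md}$. Pick a point $(x_0,u_0)$ of $\supp P_0$ and let $c=r(u_0)$. Then
\begin{equation}\label{eq:ab}
a(x)=b(\Phi_c(w,x))\qquad\text{for all }w\text{ and }x .
\end{equation}

\paragraph{Test functions.}
Suppose that $\phi$ is $C^1$ near $x\in\Omega$ and that $a+\phi$ has a local minimum at $x$. We claim that $\nabla\phi(x)=0$. If not, choose $w$ satisfying \eqref{eq:rank} with $\lambda=\nabla\phi(x)$. The map $(\tilde w,\tilde x)\mapsto(\Phi_c(\tilde w,\tilde x),\phi(\tilde x))$ has a surjective Jacobian at $(w,x)$, so it is open near that point. Hence there are $(\tilde w,\tilde x)$ arbitrarily close to $(w,x)$ with the same value of $\Phi_c$ and with $\phi(\tilde x)<\phi(x)$. By \eqref{eq:ab} we have $a(\tilde x)=a(x)$, which contradicts minimality.

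\paragraph{Concluding argument.}
Take a closed ball in $\Omega$ with center $\bar x$ and radius $\delta$. For $\epsilon>0$, define on its interior
\[
\phi(x)=\frac{\epsilon\,|x-\bar x|^2}{\delta^2-|x-\bar x|^2}.
\]
This function tends to infinity at the boundary, so $a+\phi$ attains a minimum in the open ball. The gradient of $\phi$ vanishes only at $\bar x$, so the minimum is there. Letting $\epsilon\to0$ gives $a(\bar x)\le a(x)$ throughout the ball. The pair $(-a,-b)$ gives the reverse inequality.

Thus $a$ is locally constant on $\Omega$. As $\Omega$ is connected and dense, $a$ is constant on $\R^d$. Then $b(u_M)$ is almost surely constant, so $b$ is constant on $\cU$. Proposition~\ref{prop} completes the proof.

\subsubsection{Part 2: Genericity}

\paragraph{Reduction to a property of the memory.}
If $d\ge p$, put $m=p$ and $\Omega=\R^d$. If $d<p$, put $m=p-d+1$ and let $\Omega$ be the open set where $J_h$ is injective. In the second case the non-injective $p\times d$ matrices form a finite union of submanifolds of codimension at least $p-d+1\geq2$. By Thom's theorem, the same is true of $\R^d\setminus\Omega$ for generic $h$, and then $\Omega$ is dense and connected. In both cases $M\ge M^*$ gives $m\le(M-1)d$.

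Let $G_N$ be the set of smooth $h$ with the following property:
\begin{quote}
For all $|c|\le N$ and every $m\times p$ matrix $P$ with orthonormal rows, some history $w$ has $\rank PJ_{q_c}(w)=m$.
\end{quote}
Membership in every $G_N$, $N=1,2,\dots$, gives \eqref{eq:rank}. Indeed, take $P=I$ if $d\ge p$, and otherwise take $P$ with kernel $J_h(x)\lambda^\perp$, which has dimension $d-1$. It remains to show that $G_N$ is open and dense.

\paragraph{Openness.}
Let $h\in G_N$. The pairs $(c,P)$ form a compact set, so finitely many histories $w^j$ serve all of them. The minimum over $(c,P)$ of $\max_j\sigma_m(PJ_{q_c}(w^j))$, where $\sigma_m$ is the $m$th singular value, is positive. It depends continuously on the values and first derivatives of $h$ at finitely many points, so it stays positive near $h$.

\paragraph{Density.}
The values and first derivatives of $h$ at finitely many distinct points can be varied independently by adding compactly supported functions. Small variations of this kind are small in the Whitney topology. We perturb values first and derivatives second.

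Let $\Sigma$ be the critical set of $r$, and fix distinct points $\bar x_0,\dots,\bar x_p\in\R^d$. The set
\[
\{(y_0-c,\dots,y_p-c):y_0,\dots,y_p\in\Sigma,\ c\in\R^p\}\subseteq\R^{p(p+1)}
\]
is covered by countably many smooth images of manifolds of dimension at most $(p+1)(p-1)+p<p(p+1)$. It is therefore null. After a small perturbation, $(h(\bar x_0),\dots,h(\bar x_p))$ lies outside it. Then for every $c$ there is a $j$ with $h(\bar x_j)+c\notin\Sigma$.

Call a history \emph{good for $c$} if $J_r$ is invertible at each of the actions $u_t=h(x_t)+v_{t-1}$, $1\le t<M$, that it generates. Choosing $x_1,\dots,x_{M-1}$ in turn shows that every $c$ has a good history. Goodness is an open condition on $(c,w)$. So there are finitely many open sets $O_i$ covering $\{|c|\le N\}$, and nonempty open sets $W_i$ of histories, such that each $w\in W_i$ is good for each $c\in O_i$.

Let $L=p+mp+1$. Choose $w^{i1},\dots,w^{iL}\in W_i$ so that all the entries $x^{il}_t\in\R^d$ of all these histories are distinct. Hold the values $h(x_t^{il})$ fixed, and regard the matrices $C^{il}_t=J_h(x^{il}_t)$ as a free parameter $C$. By the chain rule,
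\[
J_{q_c}(w^{il})=\big[A^{il}_1(c)\,C^{il}_1,\ \dots,\ A^{il}_{M-1}(c)\,C^{il}_{M-1}\big],\qquad A^{il}_t(c)=J_r(u_{M-1})\cdots J_r(u_t).
\]
For $c\in O_i$, the matrices $A^{il}_t(c)$ are invertible, smooth in $c$, and independent of $C$.

Fix $i$, and let $c$ range over $O_i$ and $P$ over all $m\times p$ matrices of rank $m$. The map
\[
(c,P,C)\mapsto\big(PJ_{q_c}(w^{il})\big)_{l=1}^L
\]
is linear and surjective in $C$, so it is a submersion. Since $m\le(M-1)d$, the tuples in which all $L$ matrices have rank below $m$ form a finite union of submanifolds of codimension at least $L$. So does their preimage. As $(c,P)$ has only $L-1$ coordinates, the projection of this preimage to the space of $C$ is null. Hence arbitrarily small changes of $C$ avoid these null sets for all $i$, and the perturbed $h$ lies in $G_N$.

\subsubsection{Part 3: Unidentifiability}\label{app:neg}

If $M<M^*$, then either $Md\le p$, or $M=1$ and $d>p$. In the latter case we use the construction of \citet{CHM23}. Take the open set of platforms in which neither $h$ nor $r$ has a critical point. The pair $b(u)=u^{(1)}$, $a(x)=b(h(x)+r(0))$ is invisible at times $0$ and $1$, and $b(u_1)$ has no atoms. Proposition~\ref{prop} gives the claim.

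\paragraph{The platforms for $Md\le p$.}
Let $\tau:\R^d\to(-1,1)^d$ apply $\tanh$ to each coordinate. Let $\iota:\R^d\to\R^p$ be the inclusion as the first $d$ coordinates, and let $\Pi$ shift the coordinates of $\R^p$ cyclically by $d$ places. For a small $\mu>0$, consider the platforms
\[
h(x)=\iota\tau(x)+\delta_1(\tau(x)),\qquad r(u)=\Pi u+(4T+1)\one+\delta_2(u),
\]
where $\delta_1,\delta_2$ are smooth and satisfy $|\delta_i|<\mu^2$ and $\|J_{\delta_i}\|<\mu^2$ at every point. These inequalities confine the $1$-jets of $h$ and $r$ to open sets, so they define a nonempty open set of platforms. For $\mu<1$ the map $r$ has no critical points. Below, the constants in $O(\cdot)$ depend only on $d,p,T$.

\paragraph{The action reveals the time.}
Let $\mathcal A_t$ be the set of possible values of $u_t$. At each step, the average of the coordinates of $u_t$ increases by $4T+1$, up to an error of at most $1+2\mu^2\le2$. The total error up to time $T$ is at most $2T$. Hence $\mathcal A_0,\dots,\mathcal A_{T-1}$ are at mutual distance at least $1$.

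\paragraph{The action reveals the state.}
Put $y_t=\tau(x_t)$. For $1\le t\le M$, the action $u_t$ is a function of $y=(y_1,\dots,y_t)\in(-1,1)^{td}$ with Jacobian $E_t+O(\mu^2)$, where $E_t=[\Pi^{t-1}\iota,\dots,\Pi\iota,\iota]$. Since $td\le p$, the columns of $E_t$ are distinct standard basis vectors. The cube is convex, so for small $\mu$,
\begin{equation}\label{eq:bilip}
|u_t(y)-u_t(\tilde y)|\ge\tfrac12|y-\tilde y| .
\end{equation}

Let $a(x)=\tanh x^{(1)}$. By \eqref{eq:bilip}, the rule $b(u_t)=a(x_t)$ defines a Lipschitz function on each of $\mathcal A_1,\dots,\mathcal A_M$, and trivially on $\mathcal A_0=\{0\}$. These functions are bounded and their domains are separated, so $b$ is Lipschitz on the union. Extend it to a Lipschitz function on $\R^p$. Then $a(x_t)=b(u_t)$ for $0\le t\le M$, whatever $f$ and $g$ are. The variable $b(u_M)=a(x_M)$ has no atoms, because $x_M$ has a density. So $b(u)\ne b(u')$ for almost every pair, and Proposition~\ref{prop} applies. \qed

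\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Write $z=(w,x)=(x_1,\dots,x_M)$ and $\Phi=\Phi_c$.

\subsubsection{Part 1: Identifiability}

The map $(\xi_1,\dots,\xi_M)\mapsto z$ is a homeomorphism, so the support of $z$ is the closure of a connected open set $O$. Let $(a,b)$ be invisible at time $M$. On $O$, the function $\beta=b\circ\Phi$ differs from $a(x)$ by a constant. It is therefore constant along the integral curves in $O$ of every generator of $\cL$. By assumption, some determinant of iterated brackets of generators is a nonzero analytic function, and its zero set is thin. By Lemma~\ref{lem:chow}, $\beta$ is constant on $O$. Hence $b$ is constant on $\cU=\overline{\Phi(O)}$, and Proposition~\ref{prop} applies.

\subsubsection{Part 2: Unidentifiability}

Suppose that $\cL$ spans nowhere. Then $h$ is not constant, for otherwise every field would preserve $\Phi$. Choose a path $\bar z$ at which the rank of $J_\Phi$ and the dimension of the span of $\cL$ are maximal, and at which $x_M\ne x_t$ and $u_M\ne u_t$ for all $0\le t<M$. Such a path exists because each requirement holds outside the zero set of a nonzero analytic function.

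Near $\bar z$, the algebra $\cL$ spans an involutive distribution of constant rank below $Md$. By Frobenius' theorem there is a smooth $\beta$ near $\bar z$, with nonvanishing gradient, that is annihilated by $\cL$. The coordinate fields of $w$ lie in $\cL$, so $\beta=a(x)$ near $\bar z$ for a smooth $a$.

Let $k=\rank J_\Phi(\bar z)$, and select $k$ components of $\Phi$ whose gradients are independent at $\bar z$. Their Cramer fields are analytic on $\R^{Md}$. They annihilate all of $\Phi$, since the minors of $J_\Phi$ of order $k+1$ vanish identically. So they lie in $\cL$, and they span $\ker J_\Phi$ near $\bar z$. The constant rank theorem now gives a smooth $b$ with
\begin{equation}\label{eq:local}
\beta(w,x)=a(x)=b(\Phi(w,x))\qquad\text{near }\bar z .
\end{equation}

Multiply $a$ and $b$ by cutoffs that equal one near the state and action of $\bar z$ at time $M$, and that vanish near its earlier states and actions. Let $\xi_1,\dots,\xi_M$ be uniform on small balls around the noise values that produce $\bar z$. Then $a(x_t)=0=b(u_t)$ for $t<M$, and $a(x_M)=b(u_M)$. Since $\nabla\beta\ne0$, the function $b$ is not constant on $\cU$. Proposition~\ref{prop} gives unidentifiability.

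Finally, such a platform is not weakly responsive. Given a dense set $\Omega$, pick $x\in\Omega$ near the last state of $\bar z$, and put $\lambda=\nabla a(x)\ne0$. Differentiating \eqref{eq:local} shows that the matrix in \eqref{eq:rank} has rank at most $p$ for all $w$ in an open set. By analyticity this holds for every $w$. \qed

\subsection{Proof of Theorem~\ref{thm:rollout}}\label{app:rollout}

\subsubsection{Part a): Identifiability when $d>p$}

Put $c=r(0)$ and
\[
F(x)=f(x)+g(h(x)+c),\qquad Y=h\circ F,\qquad U=Y+q .
\]
Then $x_2=F(x_1)$ and $u_2=U(x_1)$. The translation $f\mapsto F$ is a homeomorphism in the Whitney topology, so it suffices to treat generic $F$.

Let $(a,b)$ be invisible at times $1$ and $2$. Since $x_1$ has full support, $a(x)-b(h(x)+c)$ and $a(F(x))-b(U(x))$ are constant on $\R^d$. So $\beta=b\circ U$ differs from $b(Y+c)$ by a constant. Hence $\beta$ is constant along the integral curves of the Cramer fields of $Y$ and of $U$. By Lemma~\ref{lem:chow} and Proposition~\ref{prop}, it suffices to show that these fields and their brackets span $\R^d$ outside a thin set.

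\paragraph{The failure set in jet space.}
Let $\Delta(x)$ be the sum of the squares of all $d\times d$ determinants formed from brackets of length at most $p$ of these fields. Here a field counts as a bracket of length one. The value $\Delta(x)$ is a polynomial in the derivatives of $Y$ and $U$ of orders $1,\dots,p$. Thus
\[
\Delta(x)=\Gamma(x,F(x),\zeta),
\]
where $\zeta$ lists the derivatives of $F$ at $x$ of those orders. The function $\Gamma$ is smooth, polynomial in $\zeta$, and independent of $F$.

We claim that $\Gamma(x,y,\cdot)$ is not the zero polynomial if $x$ is not critical for $q$ and $y$ is not critical for $h$. Choose local coordinates $(s,z)\in\R^p\times\R^{d-p}$ centered at $x$ in which $q=q(x)+s$. Let $\gamma(z_1)=(z_1,z_1^2,\dots,z_1^p)$. Using a local right inverse of $h$ through $y$, choose a germ $F$ with $F(x)=y$ and
\[
Y=h(y)+s-\gamma(z_1),\qquad\text{so that}\qquad U=h(y)+q(x)+2s-\gamma(z_1).
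\]
Both maps are submersions. The fields $A=\partial_{z_1}+\gamma'\cdot\partial_s$ and $\partial_{z_2},\dots,\partial_{z_{d-p}}$ annihilate $Y$, and $B=\partial_{z_1}+\frac12\gamma'\cdot\partial_s$ annihilates $U$. Near $x$ they are therefore combinations of Cramer fields with smooth coefficients. For $0\le j<p$,
\[
(\operatorname{ad}A)^j(A-B)=\frac12\,\frac{d^{\,j+1}\gamma}{dz_1^{\,j+1}}\cdot\partial_s .
\]
At $x$ these $p$ fields span the $s$-directions, while $A,\partial_{z_2},\dots,\partial_{z_{d-p}}$ supply the others. Hence the brackets of length at most $p$ of the Cramer fields span $\R^d$ at $x$. This proves the claim.

\paragraph{Concluding argument.}
Every critical point of $h$ is critical for $q$, so both critical sets are thin. By the claim, at each zero $(x,y,\zeta)$ of $\Gamma$, either $x$ or $y$ lies in one of these sets, or the zero has finite order. So $\{\Gamma=0\}$ is a thin subset of the space of $p$-jets. By Thom's theorem, $\{\Delta=0\}$ is thin for generic $F$.

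\subsubsection{Part b): Unidentifiability when $Md\le p$}

Use the platforms and notation of Appendix~\ref{app:neg}, together with
\[
f(x)=\delta_3(\tau(x)),\qquad g(u)=\mu\,(\one^\top u)\,e_1+\delta_4(u),
\]
where $\delta_3,\delta_4$ are smooth with $\|J_{\delta_i}\|<\mu^2$ at every point. These systems form a nonempty open set.

For $M<t<T$, both $y_t$ and $u_t$ are functions of $y=(y_1,\dots,y_M)$. By induction on $t$, their Jacobians are $O(\mu)$ and $\Pi^{t-M}E_M+O(\mu)$, respectively. For small $\mu$, inequality \eqref{eq:bilip} therefore holds at these times too, and $a(x_t)=y_t^{(1)}$ is a Lipschitz function of $u_t$. The sets $\mathcal A_0,\dots,\mathcal A_{T-1}$ are separated. As before, we obtain a Lipschitz $b$ on $\R^p$ with $a(x_t)=b(u_t)$ for all $0\le t<T$.

It remains to see that $x_t^{(1)}$ has no atoms for $1\le t<T$. For $t\le M$ it has a density. For $t>M$, the first column of $\Pi^{t-1-M}E_M$ is a standard basis vector, so
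\[
\partial x_t^{(1)}/\partial y_1^{(1)}=\mu+O(\mu^2)>0 .
\]
Since $y$ has a density, there are no atoms. Proposition~\ref{prop} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\subsubsection{Supporting lemma}

The following quantitative form of identifiability takes the place of overlap.

\begin{lemma}[Stability]\label{lem:stab}
There are $\rho_0$ and $C$ such that, for all $\rho\ge\rho_0$, all $(f,g)\in\mathcal F$, and all continuous real functions $a,b$,
\[
\iint_{Q\times Q}|b(u)-b(u')|^2\,du\,du'\le C\varepsilon^2,\qquad
\varepsilon^2:=\E\big[|a(x_M)-b(u_M)|^2;\ |(x_M,u_M)|\le\rho\big].
\]
\end{lemma}

\begin{proof}
No constant below depends on $a,b,f,g$. Put $e(w,x)=a(x)-b(\Phi(w,x))$. The path $z=(x_1,\dots,x_M)$ has density $\prod_{t\le M}\varphi(x_t-f(x_{t-1})-g(u_{t-1}))$, where $\varphi$ is the noise density. On a compact set $Z$ this is bounded away from zero, uniformly over $\mathcal F$. So
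\begin{equation}\label{eq:e}
\int_Ze^2\le C_Z\,\varepsilon^2
\end{equation}
once $\rho$ is large in terms of $Z$. We will use finitely many such sets, and they determine $\rho_0$.

\paragraph{Flows that preserve the action.}
Fix $\bar x\in\Omega$. Consider all vectors $(\dot w,\dot x)\in\ker J_\Phi(w,\bar x)$, where $w$ ranges over the histories at which $J_\Phi(w,\bar x)$ is surjective. By \eqref{eq:rank}, no $\lambda\ne0$ is orthogonal to all the components $\dot x$. So there are such histories $w^1,\dots,w^d$ and kernel vectors $(\dot w^i,\dot x^i)$ for which $\dot x^1,\dots,\dot x^d$ is a basis.

Near $(w^i,\bar x)$, choose $C^1$ coordinates in which $\Phi$ is a projection. In these coordinates, let $\theta^i_t$ be translation by $t$ times the vector that represents $(\dot w^i,\dot x^i)$. This local flow is jointly $C^1$ in $t$ and the point. It satisfies $\theta^i_0=\mathrm{id}$ and $\Phi\circ\theta^i_t=\Phi$.

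\paragraph{A local bound on $a$.}
Let $(y_0,\omega_1,\dots,\omega_d,t_1,\dots,t_d)$ range over a small neighborhood $N$ of $(\bar x,w^1,\dots,w^d,0,\dots,0)$. For $i=1,\dots,d$, define
\[
z_i^-=(\omega_i,y_{i-1}),\qquad z_i^+=\theta^i_{t_i}(z_i^-),\qquad y_i=\text{the $x$-component of }z_i^+ .
\]
Because $\Phi(z_i^-)=\Phi(z_i^+)$,
\[
a(y_0)-a(y_d)=\sum_{i=1}^d\big(e(z_i^-)-e(z_i^+)\big).
\]
When all $t_j$ vanish, $z_i^\pm=(\omega_i,y_0)$. So each map $z_i^\pm$ has a surjective Jacobian at the center of $N$. The same holds for the map $(y_0,y_d)$, since $\partial y_d/\partial t_i=\dot x^i$ there. Lemma~\ref{lem:push} and \eqref{eq:e} give an open ball $B\subset\Omega$ around $\bar x$ with
\[
\iint_{B\times B}|a(y)-a(y')|^2\,dy\,dy'\le C\int_N|a(y_0)-a(y_d)|^2\le C'\varepsilon^2 .
\]
Writing $a_B$ for the mean of $a$ on $B$, we get $\int_B|a-a_B|^2\le C_B\varepsilon^2$.

\paragraph{From $a$ to $b$.}
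If two such balls meet, integration over their intersection shows that their means differ by at most a constant times $\varepsilon$. As $\Omega$ is connected, each ball is linked to one fixed ball $B_*$ by a finite chain of intersecting balls. With $\kappa=a_{B_*}$, we obtain $\int_B|a-\kappa|^2\le C'_B\varepsilon^2$ for each $B$.

Let $\bar u\in Q$. Write $\bar u=\Phi(\bar w,\bar x)$ with $\bar x\in\Omega$ and $J_\Phi(\bar w,\bar x)$ surjective. By Lemma~\ref{lem:push} and \eqref{eq:e}, there are neighborhoods $V$ of $\bar u$ and $N'$ of $(\bar w,\bar x)$ with
\[
\int_V|b-\kappa|^2\le C\int_{N'}|b\circ\Phi-\kappa|^2\le2C\int_{N'}\big(|a(x)-\kappa|^2+e^2\big)\le C'\varepsilon^2 .
\]
Finitely many such sets $V$ cover $Q$, and the lemma follows.
\end{proof}

\subsubsection{Upper bound}

A H\"older ball of order $s$ on a bounded convex domain in $\R^k$ has supremum-norm entropy $O(\delta^{-k/s})$ at scale $\delta$ \citep[Theorem~2.7.1]{VW96}. Hence $\log|\cN|\le Cn(\delta_f^2+\delta_g^2)$.

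The rest is the usual exponential-moment bound for least squares over a finite class. For a candidate $(\tilde f,\tilde g)\in\cN$, let $\Delta=(\tilde f-f)(x_M)+(\tilde g-g)(u_M)$ if $|(x_M,u_M)|\le\rho$, and let $\Delta=0$ otherwise. Write $\|\Delta\|^2=\E|\Delta|^2$. The estimator minimizes the sum $L_n$, over the samples, of $\ell=|\Delta|^2-2\langle\xi_T,\Delta\rangle$. With $\eta=1/(4\sigma^2)$,
\[
\E e^{-\eta\ell}=\E e^{-|\Delta|^2/(8\sigma^2)}\le e^{-\gamma\|\Delta\|^2}
\]
for some $\gamma>0$, because $\Delta$ is uniformly bounded. Therefore $\E\sum_{\cN}\exp(n\gamma\|\Delta\|^2-\eta L_n)\le|\cN|$. Keep only the term of the minimizer, whose error we call $\hat\Delta$, and apply Jensen's inequality. This gives
\[
n\gamma\,\E\|\hat\Delta\|^2\le\log|\cN|+\eta\,\E\min_{\cN}L_n\le\log|\cN|+\eta n\min_{\cN}\|\Delta\|^2\le Cn(\delta_f^2+\delta_g^2).
\]
Now apply Lemma~\ref{lem:stab} to each coordinate of $a=\hat f-f$ and $b=g-\hat g$.

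\subsubsection{Lower bound}

We use the standard construction with bump functions \citep[Chapter~2]{Tsy09}. Let $\delta=n^{-1/(2s_g+p)}$. Place $m\asymp\delta^{-p}$ disjoint balls of radius $\delta$ in $Q$, with centers $\bar u_j$. Let $\psi\ne0$ be smooth, supported in the unit ball, and of integral zero. For $\omega\in\{0,1\}^m$, take $f=0$ and
\[
g_\omega(u)=\nu\,\delta^{s_g}\sum_{j=1}^m\omega_j\,\psi\big((u-\bar u_j)/\delta\big)\,e_1 .
\]
These pairs lie in $\mathcal F$ if the constant $\nu>0$ is small. By the Varshamov--Gilbert bound, for $m\ge8$ there are $N\ge2^{m/8}$ words at mutual Hamming distance at least $m/8$. For any two of them, since $\psi$ has integral zero,
\[
\iint_{Q\times Q}|\cS_\omega-\cS_{\omega'}|^2=2\operatorname{vol}(Q)\int_Q|g_\omega-g_{\omega'}|^2\ge c_0\,\nu^2\delta^{2s_g}
\]
with a constant $c_0>0$.

By the chain rule for Kullback--Leibler divergence, the divergence between the two laws of $n$ whole trajectories is at most
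\[
\frac{nT}{2\sigma^2}\,\|g_\omega-g_{\omega'}\|_\infty^2\le C\nu^2\delta^{-p}.
\]
This holds for any rule that assigns actions from the past, randomized or not, because the rule contributes the same factor to both laws. For small $\nu$ the divergence is at most $\frac14\log N$. By Fano's inequality, once $N\geq16$ every test among the $N$ words errs with probability at least $1/2$ under one of them. Rounding an estimator to the nearest $\cS_\omega$ gives such a test, so its worst-case risk is at least $c_0\nu^2\delta^{2s_g}/8$. \qed

\end{document}
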